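# A Short Proof of the Bernstein–von Mises Theorem for Pseudo-likelihood-based Inference of Species Tree Branch Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sapoval, Liu, Tamiji, Li and Nakhleh showed that, with the species tree topology fixed, the posterior of branch lengths under the rooted-triple pseudo-likelihood is asymptotically normal in total variation. Their argument rests on the general theory of misspecified Bayesian models. We give a short, self-contained proof. Taylor's formula places the pseudo-likelihood between two Gaussian kernels on a ball of fixed radius, and this shows that the posterior and its normal approximation share almost all of their mass. For independent and identically distributed gene trees, the proof needs only positive limiting branch lengths and a prior density that is continuous and positive there. Convergence holds almost surely and in mean.

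**Keywords:** phylogenomics · pseudo-likelihood · multispecies coalescent · Bernstein–von Mises theorem.

## 1 Introduction

Gene trees from different loci often disagree with the species tree, and the multispecies coalescent (MSC) models the disagreement caused by incomplete lineage sorting. Because its likelihood is expensive to evaluate, Liu *et al.* [5] replaced it with a product over rooted triples. Sapoval *et al.* [8] studied the resulting posterior. Their main theorem [8, Theorem 2] is a Bernstein–von Mises (BvM) result: as the number of gene trees grows, the posterior of the branch lengths approaches a normal distribution in total variation.

The proof in [8] proceeds through local asymptotic normality and consistent tests, and then invokes three results of Kleijn and van der Vaart [4]. Other general theories also bear on the problem. Ribatet *et al.* [7] derived the normal approximation for composite likelihoods under regularity conditions. The closest earlier result is that of Miller [6, Theorem 5], from which the theorem can be deduced, including the almost sure form given here. Miller's proof uses bounds on third derivatives, a convergence theorem for derivatives, and generalized dominated convergence. Brunel [1] recently gave a proof by convex analysis, using the central limit theorem and a locally uniform quadratic approximation. It is stated for log-concave priors, a restriction not made in [8].

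The contribution of this work is a direct proof built on one two-sided inequality. The upper half bounds the normalizing constant. The lower half then produces a function of mass nearly one that lies below both the posterior density and the normal density. The proof needs no tests, central limit theorem, third derivatives, or limit theorem for rescaled posterior densities. We also show that it applies when the prior is placed on the edges of the tree. For completeness, we include a brief proof of the separate topology bound of [8], for the estimator that fits one length per triple.

The argument is a form of Laplace's method, and its ingredients are classical. Two-sided bounds on the Hessian near the mode were used by Chen [2], and bracketing by quadratic forms was developed by Spokoiny [10,11]. Extending a bound from a sphere to its exterior by concavity is standard [3,1]. That a one-sided comparison of densities controls total variation goes back to Scheffé [9]. What we add is their combination into a short proof for this model.

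## 2 Methods and Theoretical Results

### 2.1 Phylogenetic pseudo-likelihood function

Fix a rooted binary species tree topology $S_0$ on $N\ge3$ taxa, and index its rooted triples by $j=1,\dots,d$, where $d=\binom N3$. As in [8, Theorem 2], the parameter has one internal branch length per triple:
$$\mathbf B=(b_1,\dots,b_d)\in\Omega=(0,\infty)^d .$$
The data $G$ are the first $M$ terms of an i.i.d. sequence of rooted binary gene trees with law $\mathbb P_0$. Let $x_j$ count those that resolve triple $j$ as $S_0$ does. Counts for different triples may be dependent.

Under the MSC, a gene tree agrees with a triple of length $b$ with probability
$$p(b)=1-\tfrac23e^{-b},$$
and displays each of the other two resolutions with probability $\frac13e^{-b}$. Up to an additive constant, the log-pseudo-likelihood is therefore
$$\ell(\mathbf B)=\sum_{j=1}^d\big[x_j\log p(b_j)-(M-x_j)b_j\big].\tag{1}$$
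Put $w=(1-p)/p^2$. Since $p'=1-p$,
$$\frac{\partial\ell}{\partial b_j}=\frac{x_j}{p(b_j)}-M,\qquad -\nabla^2\ell(\mathbf B)=\operatorname{diag}\big(x_jw(b_j)\big).\tag{2}$$
Thus $\ell$ is concave. Its gradient vanishes at
$$\hat{\mathbf B}=\Big(-\log\big(\tfrac32(1-x_j/M)\big)\Big)_{j=1}^d$$
whenever this point lies in $\Omega$. If $x_j=M$, we set $\hat B_j=0$; this convention does not affect any limit below.

### 2.2 Pseudo-likelihood-based Bayesian inference

Given a prior probability density $\pi$ on $\Omega$, the posterior $\Pi_M(\cdot\mid G)$ has density proportional to $\pi e^{\ell}$. It is well defined because $0<e^\ell\le1$.

Let $\mathbf B^*$ be the Kullback–Leibler minimizer in the sense of [4], that is, the maximizer of $\mathbb E_{\mathbb P_0}\ell$. We assume that it exists in $\Omega$. This holds in the setting of [8], where the prior is positive on a whole neighborhood of $\mathbf B^*$. By (2), it is characterized by
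$$\mathbb E_{\mathbb P_0}[x_j/M]=p(B_j^*),\qquad j=1,\dots,d.\tag{3}$$
In particular, if $\mathbb P_0$ is the MSC on $S_0$ with positive triple lengths $\mathbf B_0$, then $\mathbf B^*=\mathbf B_0$. The information matrix per gene tree is
$$J=\operatorname{diag}\big(p(B_j^*)\,w(B_j^*)\big)=\operatorname{diag}\left(\frac{\frac23e^{-B_j^*}}{1-\frac23e^{-B_j^*}}\right).$$

### 2.3 Theoretical results

We write $\|\cdot\|$ for the Euclidean norm. For probability measures $P,Q$ with densities $u,v$,
$$\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|=1-\int\min(u,v).\tag{4}$$
All limits are taken as $M\to\infty$ with $N$ fixed. The proofs are in Appendix A. We need one condition on the prior.

- **(A′)** The density $\pi$ is continuous at $\mathbf B^*$, and $\pi(\mathbf B^*)>0$.

**Theorem 1 (Bernstein–von Mises for branch lengths).** *In the setting of Sections 2.1 and 2.2, under (A′),*
$$\big\|\Pi_M(\cdot\mid G)-\mathcal N\big(\hat{\mathbf B},(MJ)^{-1}\big)\big\|_{TV}\longrightarrow0$$
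*$\mathbb P_0$-almost surely and in $\mathbb P_0$-expectation.*

*Remark 1.* Assumption A of [8] implies (A′). It also requires compact support and a growth bound on the Hessian of $\log\pi$, neither of which is needed here. Hence Theorem 1 contains [8, Theorem 2], with the normalization explained next.

*Remark 2.* The covariance in [8] is printed as $(nI(\mathbf B^*))^{-1}$, where $n=M$ and the displayed matrix $I(\mathbf B^*)=MJ$ already contains the sample size. The factor $M$ must be counted only once. Indeed, the ball of radius $M^{-3/4}$ about $\hat{\mathbf B}$ has mass tending to one under $\mathcal N(\hat{\mathbf B},(M^2J)^{-1})$, whereas its posterior mass tends to zero by Theorem 1.

**Corollary 1 (Posterior consistency).** *Under the hypotheses of Theorem 1, $\Pi_M(\|\mathbf B-\mathbf B^*\|>\epsilon\mid G)\to0$ almost surely for every $\epsilon>0$.*

In practice, the prior is often placed on the vector $\mathbf t$ of the $N-2$ internal edge lengths of $S_0$. Then $\mathbf B=A\mathbf t$, where $A_{je}=1$ if edge $e$ is part of the internal branch of triple $j$, and $A_{je}=0$ otherwise. For $N\ge4$, such a prior has no density on $\Omega$, but the same proof applies.

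**Proposition 1 (Priors on edge lengths).** *Let $\mathbb P_0$ be the MSC on $S_0$ with internal edge lengths $\mathbf t_0\in(0,\infty)^{N-2}$. Let $\mathbf t$ have a prior density on $(0,\infty)^{N-2}$ that is continuous and positive at $\mathbf t_0$. Almost surely, $\ell(A\mathbf t)$ has a unique maximizer $\hat{\mathbf t}$ for all large $M$, and the total variation distance between the posterior of $\mathbf t$ and $\mathcal N\big(\hat{\mathbf t},(MA^TJA)^{-1}\big)$ tends to zero.*

The last statement is independent of the others. It gives the bound of [8, Theorem 1], with $1/2$ in place of $25/36$, in the parametrization of Section 2.1. We make no claim about maximization subject to the constraint $\mathbf B=A\mathbf t$.

**Proposition 2 (Topology estimation).** *Let $\mathbb P_0$ be the MSC on $S_0$ with positive triple lengths $\mathbf B_0$. Let $\hat S$ maximize the pseudo-likelihood over rooted binary topologies, with each triple length optimized separately over $[0,\infty]$. For $0<\varepsilon<(1-e^{-\min\mathbf B_0})/2$,*
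$$\mathbb P_0(\hat S=S_0)>1-\frac{\binom N3}{2M\varepsilon^2}.$$

## 3 Discussion

Misspecification causes no difficulty in the proof of Theorem 1 because the posterior depends on the data only through finitely many frequencies. Each converges by the law of large numbers, whatever the dependence among them, and the remaining estimates are deterministic. For the same reason, the theorem covers i.i.d. estimated gene trees, provided that each triple of $S_0$ is recovered with probability strictly between $1/3$ and $1$. The limit $\mathbf B^*$ is then given by (3) and may differ from the true lengths.

Dependence among triples does affect the sampling covariance of $\hat{\mathbf B}$. Asymptotic normality of the posterior therefore does not imply that credible sets have nominal coverage, as discussed in [6,7,8].

## A Supplementary materials

### A.1 Proof of the main theorem

*Proof (of Theorem 1).* By (3) and the strong law of large numbers, almost surely $x_j/M\to p(B_j^*)$ for every $j$. Fix such a sequence of gene trees. Then $\hat{\mathbf B}\to\mathbf B^*$, so for large $M$ we have $\hat{\mathbf B}\in\Omega$ and $\nabla\ell(\hat{\mathbf B})=0$. Define
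$$r=e^{\ell-\ell(\hat{\mathbf B})},\qquad f=\frac{\pi\, r}{\pi(\mathbf B^*)},\qquad g(\mathbf B)=\exp\Big(-\tfrac M2(\mathbf B-\hat{\mathbf B})^TJ(\mathbf B-\hat{\mathbf B})\Big),$$
with $f=0$ outside $\Omega$, and let $Z=\int_{\mathbb R^d}g$. The two densities to be compared are $f/\!\int\! f$ and $g/Z$. By the Gaussian integral, $Z$ is a constant multiple of $M^{-d/2}$, and $\int g^s=s^{-d/2}Z$ for $s>0$.

Fix $a>1$. The ratios
$$\frac{\pi(\mathbf B)}{\pi(\mathbf B^*)}\qquad\text{and}\qquad\frac{x_jw(b_j)}{MJ_{jj}}\quad(j=1,\dots,d)\tag{5}$$
tend to $1$ as $\mathbf B\to\mathbf B^*$ and $M\to\infty$ jointly. Hence there is a $\delta>0$ such that, for all large $M$, the ball $U=\{\|\mathbf B-\hat{\mathbf B}\|\le\delta\}$ lies in $\Omega$ and these ratios lie in $[1/a,a]$ on $U$. By (2), Taylor's formula at $\hat{\mathbf B}$ with second-order Lagrange remainder gives
$$g^{a}\le r\le g^{1/a}\qquad\text{on }U.\tag{6}$$

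*The upper bound controls the normalizing constant.* On the boundary of $U$, it gives $r\le e^{-cM}$, where $c=\delta^2\lambda_{\min}(J)/(2a)>0$. The same bound holds on $\Omega\setminus U$, because the concave function $\ell$ is nonincreasing along rays from its maximizer. Integrating over $U$ and its complement, and using $\int\pi=1$, we obtain
$$\int f\le a^{1+d/2}Z+\frac{e^{-cM}}{\pi(\mathbf B^*)}\le a^{2+d/2}Z\tag{7}$$
for large $M$, since $Z$ decays only polynomially.

*The lower bound gives the shared mass.* On $U$ we have $f\ge g^a/a$. By (7), the function
$$m=a^{-3-d/2}\,\frac{g^a}{Z}\,\mathbf 1_U$$
therefore lies below $f/\!\int\! f$. It also lies below $g/Z$, because $g\le1<a$. On $U$, it equals $a^{-3-d}$ times the density of $\mathcal N(\hat{\mathbf B},(aMJ)^{-1})$. Since $\delta$ is fixed and this covariance tends to zero, $\int m\to a^{-3-d}$. By (4),
$$\limsup_{M\to\infty}\big\|\Pi_M(\cdot\mid G)-\mathcal N\big(\hat{\mathbf B},(MJ)^{-1}\big)\big\|_{TV}\le1-a^{-3-d}.$$
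Letting $a\downarrow1$ proves almost sure convergence. The distance is at most $1$, so its expectation also tends to zero. ∎

### A.2 Proofs of the remaining statements

*Proof (of Corollary 1).* Almost surely $\hat{\mathbf B}\to\mathbf B^*$, so the mass that $\mathcal N(\hat{\mathbf B},(MJ)^{-1})$ assigns to $\{\|\mathbf B-\mathbf B^*\|>\epsilon\}$ tends to zero. By Theorem 1, so does the posterior mass. ∎

*Proof (of Proposition 1).* Each internal edge is the entire internal branch of some triple: take one leaf from each of the two subtrees below the edge, and one from its sibling subtree. Thus $A$ has full column rank, and $A^TJA$ is positive definite. No row of $A$ is zero, so $A$ maps $(0,\infty)^{N-2}$ into $\Omega$. Also, $\mathbf B^*=A\mathbf t_0$.

Fix a sequence of gene trees as in the proof of Theorem 1, and put $\psi_M(\mathbf t)=\ell(A\mathbf t)$. By (2),
$$-\nabla^2\psi_M(\mathbf t)=A^T\operatorname{diag}\big(x_jw((A\mathbf t)_j)\big)A,\tag{8}$$
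so $\psi_M$ is strictly concave for large $M$. By (1), $\psi_M/M$ converges uniformly on compact sets to its expectation, which is strictly concave and is maximized at $\mathbf t_0$. Given any small closed ball about $\mathbf t_0$, the value of $\psi_M$ at the center therefore eventually exceeds all its values on the boundary. Then $\psi_M$ has a critical point inside the ball, and this is its unique maximizer $\hat{\mathbf t}$. Hence $\hat{\mathbf t}\to\mathbf t_0$.

Whenever the last $d$ ratios in (5) lie in $[1/a,a]$ at $\mathbf B=A\mathbf t$, the matrix (8) lies between $a^{-1}MA^TJA$ and $aMA^TJA$ as a quadratic form. This gives (6) with $\psi_M$, $\hat{\mathbf t}$ and $A^TJA$ in place of $\ell$, $\hat{\mathbf B}$ and $J$. The rest of the proof of Theorem 1 uses only (6), concavity and the bound on the prior ratio, so it applies unchanged in dimension $N-2$. ∎

*Proof (of Proposition 2).* Let $y$ count one of the two incorrect resolutions of triple $j$. Then $x_j-y$ is a sum of $M$ i.i.d. variables in $\{-1,0,1\}$ with mean $1-e^{-B_{0,j}}>2\varepsilon$. Following [8], we apply Chebyshev's inequality, which here gives $\mathbb P_0(x_j\le y)<1/(4M\varepsilon^2)$. There are $2d$ such comparisons. With probability greater than $1-d/(2M\varepsilon^2)$, the correct resolution of every triple is therefore strictly the most frequent, and in particular $x_j>M/3$. Assume that this event occurs.

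A resolution with count $z$ contributes the factor
$$F(z)=\max_{1/3\le u\le1}u^z\Big(\frac{1-u}2\Big)^{M-z}$$
to the optimized pseudo-likelihood. If $F(y)$ is attained at some $u>1/3$, then $u>(1-u)/2$, and the same $u$ shows that $F(x_j)>F(y)$. Otherwise $F(y)=3^{-M}<F(x_j)$, because the unique maximizer for $x_j$ is $u=x_j/M>1/3$. Every rooted binary topology other than $S_0$ resolves some triple incorrectly, so $\hat S=S_0$. ∎
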